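# Loss Depth Rates from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A data depth scores the centrality of a point with respect to a distribution. The loss depths of Castellanos and Mozharovskyi take as score the risk of a classifier trained to tell the point from the distribution. Their main theorem gives the rate $n^{-1/2}$ for the empirical logistic regression depth, uniformly in the point, and for the empirical SVM depth, at each point. We give a short, self-contained proof. Both rates follow from one inequality, proved by a four-line computation repeated once per observation. The proof needs no ghost sample, concentration inequality, subgradient or representer theorem, and its constants are explicit and dimension-free.

## 1 Introduction

Data depths order the points of a space from the centre of a distribution outwards. Castellanos and Mozharovskyi (2025) read the halfspace depth of Tukey (1975) as a classification risk, and obtain new depths by changing the loss and the classifiers. Their main theorem states that two of these, built on logistic regression and on the Support Vector Machine (SVM), are estimated from $n$ observations at rate $n^{-1/2}$.

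Their proof draws on two separate theories. The generalisation error is bounded through Rademacher complexities (Bartlett and Mendelson, 2002; Kakade et al., 2008), which takes symmetrisation with a ghost sample, the contraction principle (Ledoux and Talagrand, 1991) and a concentration inequality. The SVM depth also requires the distance between the empirical and population minimisers. For this they use two results of Steinwart and Christmann (2008): a corollary of the general representer theorem, which rests on subdifferentials of integral functionals, and a concentration inequality in Hilbert space. That distance can instead be bounded by replace-one stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010) or by localisation (Sridharan et al., 2008). Each of these routes adds a second probabilistic argument to the first.

We show that a single argument is enough. After recalling the definitions in section 2, we compare the generalisation error with a random linear function in section 3. We adapt the proof of the contraction principle by Meir and Zhang (2003), see also Maurer (2016), which changes one summand at a time and absorbs the others into an arbitrary function $a$. Their step turns out to work directly on the centred observations, so no prior symmetrisation is needed. We keep the function $a$ in the statement, and in section 4 it yields both rates: $a=0$ controls the generalisation error, and a negative quadratic $a$ controls the minimiser. The idea of localising with a negative quadratic is borrowed from the offset complexities of Liang et al. (2015).

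**Notations.** The variables $X,X_1,\dots,X_n$ have law $Q$ on $\mathcal X$, the signs $\sigma,\sigma_1,\dots,\sigma_n$ are uniform on $\{-1,1\}$, and all are independent. We write $Q_n$ for the empirical distribution of $X_1,\dots,X_n$, and $l_\pm(t)=l(t,\pm1)$ for a loss $l$. The statement $Z_n=O_Q(n^{-1/2})$ means that $\sqrt n\,Z_n$ is bounded in probability. By Markov's inequality, it follows from $\mathbb E|Z_n|\le C/\sqrt n$.

## 2 Loss depths with linear classifiers

Let $\varphi:\mathcal X\to\mathcal F$ be a measurable feature map into a separable Hilbert space. Separability is the usual measurability convention, also required by the results cited in the original proof. The two assumptions are those of the original theorem.

**Assumption W.** The weights range over the ball $\mathbb B=\{w\in\mathcal F:\|w\|\le W\}$.

**Assumption B.** Almost surely, $\|\varphi(X)\|\le B$.

All suprema and infima over weights are taken on $\mathbb B$. We suppose that $l_+$ and $l_-$ are convex and $1$-Lipschitz. The risk of $w$ for separating $z$ from $Q$ is
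$$
\Gamma(w,z,Q)=\tfrac12\,\mathbb E_{x\sim Q}\,l_+(\langle w,\varphi(x)\rangle)+\tfrac12\,l_-(\langle w,\varphi(z)\rangle).
$$

**Definition 2.1** (Castellanos and Mozharovskyi, 2025). The *loss depth* and, for $\lambda>0$, the *regularised loss depth* are
$$
D(z|Q)=\inf_w\Gamma(w,z,Q),\qquad \mathcal D(z|Q)=\Gamma(w^*,z,Q),
$$
where $w^*$ is the unique minimiser of the continuous, strongly convex function $w\mapsto\Gamma(w,z,Q)+\lambda\|w\|^2$.

The theorem concerns two instances.

- *Logistic Regression Depth* ($LRD$) is $D$ with $\varphi(x)=[x,1]$ on $\mathbb R^d$ and $l(t,y)=\log(1+e^{-yt})$. Changing the base of the logarithm only rescales this depth.
- *Support Vector Machine Depth* ($SVM\mathcal D$) is $\mathcal D$ with $\varphi$ the feature map of a bounded kernel and $l(t,y)=\max(0,1-yt)$.

The unconstrained SVM is the case $W=\lambda^{-1/2}$. Indeed, for every distribution and every $z$, comparison with $w=0$ shows that the minimiser over all of $\mathcal F$ satisfies $\lambda\|w\|^2\le1$.

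## 3 Generalisation error: a linear comparison

The generalisation error
$$
\Delta(w)=\Gamma(w,z,Q)-\Gamma(w,z,Q_n)
=\frac1{2n}\sum_{i=1}^n\Big(\mathbb E\,l_+(\langle w,\varphi(X)\rangle)-l_+(\langle w,\varphi(X_i)\rangle)\Big)
$$
does not depend on $z$. It vanishes at $w=0$ and has mean zero at each fixed $w$. We compare it with $w\mapsto\langle w,\xi\rangle$, where $\xi=\frac1n\sum_{i}\sigma_i\varphi(X_i)$. The signs make the cross terms vanish in expectation, so
$$
\mathbb E\,\xi=0,\qquad \mathbb E\|\xi\|^2=\frac{\mathbb E\|\varphi(X)\|^2}{n}\le\frac{B^2}{n}.\tag{1}
$$

**Lemma 3.1.** *For every bounded non-random function $a:\mathbb B\to\mathbb R$ and either choice of sign,*
$$
\mathbb E\sup_w\big[a(w)\pm\Delta(w)\big]\le\mathbb E\sup_w\big[a(w)+\langle w,\xi\rangle\big].
$$

*Proof.* Put $h_w(x)=\mp\, l_+(\langle w,\varphi(x)\rangle)$, so that $\pm n\Delta(w)=\sum_i\frac12\big(h_w(X_i)-\mathbb Eh_w(X)\big)$. The case $n=1$ is the following computation:
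$$
\begin{aligned}
2\,\mathbb E\sup_w\Big[a(w)+\tfrac12\big(h_w(X)-\mathbb Eh_w(X)\big)\Big]
&\le\mathbb E\sup_u\big[a(u)+h_u(X)\big]+\sup_v\mathbb E\big[a(v)-h_v(X)\big]\\
&\le\mathbb E\sup_{u,v}\big[a(u)+a(v)+h_u(X)-h_v(X)\big]\\
&\le\mathbb E\sup_{u,v}\big[a(u)+a(v)+\langle u-v,\varphi(X)\rangle\big]\\
&=2\,\mathbb E\sup_w\big[a(w)+\sigma\langle w,\varphi(X)\rangle\big].
\end{aligned}
$$
The first line splits the supremum of a sum, and the second uses $\sup\mathbb E\le\mathbb E\sup$. The third uses $h_u(X)-h_v(X)\le|\langle u-v,\varphi(X)\rangle|$, where the absolute value can be dropped because $u$ and $v$ may be exchanged. The fourth averages over the two values of $\sigma$.

For general $n$ and $0\le k\le n$, let
$$
S_k(w)=n\,a(w)+\sum_{i\le k}\sigma_i\langle w,\varphi(X_i)\rangle+\sum_{i>k}\tfrac12\big(h_w(X_i)-\mathbb Eh_w(X)\big).
$$
The functions $S_{k-1}$ and $S_k$ differ only in the term $i=k$, and their common part is independent of $(X_k,\sigma_k)$. Condition on the other variables and apply the case $n=1$ with this common part in place of $a$. This gives $\mathbb E\sup S_{k-1}\le\mathbb E\sup S_k$. Hence $\mathbb E\sup S_0\le\mathbb E\sup S_n$, which is the claim multiplied by $n$. ∎

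## 4 Statistical convergence rates

We now prove the theorem of Castellanos and Mozharovskyi (2025), with explicit constants.

**Theorem 4.1.** *Under Assumptions B and W, for all $n\ge1$ and $\lambda>0$,*
$$
\mathbb E\sup_{z\in\mathcal X}\big|D(z|Q_n)-D(z|Q)\big|\le\frac{2WB}{\sqrt n},
\qquad
\sup_{z\in\mathcal X}\mathbb E\big|\mathcal D(z|Q_n)-\mathcal D(z|Q)\big|\le\frac{4WB}{\sqrt n}.
$$
*In particular,*
$$
\sup_{z\in\mathcal X}|LRD(z|Q_n)-LRD(z|Q)|=O_Q(n^{-1/2})
$$
*and, for every $z\in\mathcal X$,*
$$
|SVM\mathcal D(z|Q_n)-SVM\mathcal D(z|Q)|=O_Q(n^{-1/2}).
$$

*Proof.* **Without regularisation.** Let $M=\sup_w|\Delta(w)|$. Since $\Delta(0)=0$, we have $M\le\sup\Delta+\sup(-\Delta)$. Lemma 3.1 with $a=0$, followed by (1), gives
$$
\mathbb EM\le2W\,\mathbb E\|\xi\|\le\frac{2WB}{\sqrt n}.\tag{2}
$$
Two functions that differ by at most $M$ have infima that differ by at most $M$. So $|D(z|Q_n)-D(z|Q)|\le M$ for all $z$ at once, which proves the first bound.

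**With regularisation.** Fix $z$. The population objective is $J(w)=\Gamma(w,z,Q)+\lambda\|w\|^2$ and the empirical one is $J_n=J-\Delta$. Let $w^*$ and $\hat w$ be their minimisers, and put $r=\|\hat w-w^*\|$. The two depths are $\min J-\lambda\|w^*\|^2$ and $\min J_n-\lambda\|\hat w\|^2$. As both norms are at most $W$,
$$
|\mathcal D(z|Q_n)-\mathcal D(z|Q)|\le M+2\lambda Wr.\tag{3}
$$

To bound $r$, compare both minimisers with their midpoint. By convexity of the losses and the parallelogram identity,
$$
J(w^*)+J_n(\hat w)\le(J+J_n)\Big(\frac{w^*+\hat w}2\Big)\le\frac{(J+J_n)(w^*)+(J+J_n)(\hat w)}2-\frac\lambda2r^2,
$$
which rearranges to
$$
\lambda r^2\le\Delta(\hat w)-\Delta(w^*).\tag{4}
$$
Now take $a(w)=-\frac\lambda2\|w-w^*\|^2$, which is non-random. Adding $a(\hat w)$ to both sides of (4) gives
$$
\frac\lambda2r^2\le\sup_w\big[a(w)+\Delta(w)\big]-\Delta(w^*).
$$
We have $\mathbb E\Delta(w^*)=0$. Applying Lemma 3.1, completing the square and using (1), we get
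$$
\frac\lambda2\,\mathbb Er^2
\le\mathbb E\sup_w\Big[\langle w,\xi\rangle-\frac\lambda2\|w-w^*\|^2\Big]
\le\mathbb E\Big[\langle w^*,\xi\rangle+\frac{\|\xi\|^2}{2\lambda}\Big]
\le\frac{B^2}{2\lambda n}.
$$
Thus $\lambda\,\mathbb Er\le B/\sqrt n$, and the second bound follows from (2) and (3). ∎

### 4.1 Properties of the bounds

▷ **Unbounded features.** The proof uses Assumption B only for (1) and for integrability. The theorem therefore holds under the weaker condition $\mathbb E\|\varphi(X)\|^2\le B^2$, which covers $LRD$ on Gaussian data.

▷ **Regularised logistic regression.** The second bound applies to the logistic loss. So the regularised depth $LR\mathcal D$ has pointwise rate $n^{-1/2}$ for every $\lambda>0$. The outlook of the original paper asks about such a bound with no condition on $\lambda$.

▷ **Exponential tails.** The original proof passes through exponential deviation bounds, although its theorem does not state them. They can be recovered here too (Appendix A.2). Under Assumptions B and W, for $0<\delta<1$ and fixed $z$, each of the following holds with probability at least $1-\delta$:
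$$
\sup_{z'}|D(z'|Q_n)-D(z'|Q)|\le\frac{WB}{\sqrt n}\Big(2+\sqrt{\tfrac12\log\tfrac1\delta}\Big),
$$
$$
|\mathcal D(z|Q_n)-\mathcal D(z|Q)|\le\frac{WB}{\sqrt n}\Big(4+3\sqrt{\tfrac12\log\tfrac1\delta}\Big).
$$

## 5 Conclusion

**Discussion.** All the probability in the proof is contained in Lemma 3.1 and the second moment (1). The reductions of the depth errors to $M$ and $r$ are those of the original paper, rederived above. Bounds of this order on $M$ and $r$ are known, and Lemma 3.1 could itself be obtained by symmetrisation followed by contraction. The simplification is that one step, about as long as the contraction step alone, does the work of both and also replaces the separate analysis of the SVM minimiser.

**Limitations.** As in the original theorem, the regularised rate is pointwise in $z$, although its constant does not depend on $z$. The reason is that the quadratic $a$ is centred at $w^*$, which moves with $z$.

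**Outlook.** Lemma 3.1 uses neither the convexity of the loss nor the shape of $\mathbb B$. Other choices of $a$ may therefore give rates for depths with other penalties.

## A Complementary proofs

The derivation of (4) applies to the objectives of any two distributions. If two samples have generalisation errors $\Delta,\Delta'$ and minimisers $\hat w,\hat w'$, it gives
$$
\lambda\|\hat w-\hat w'\|^2\le(\Delta'-\Delta)(\hat w')-(\Delta'-\Delta)(\hat w).\tag{5}
$$

### A.1 Measurability

Each random supremum in sections 3 and 4 is taken over a family of functions of the features $\varphi(X_i)$ with a common Lipschitz constant. It is therefore continuous in the features. Moving each feature by at most $\varepsilon$ changes $\Delta$ by at most $W\varepsilon/2$ on $\mathbb B$, so (5) shows that $\hat w$ is also continuous in the features. Since $\mathcal F$ is separable, all these quantities are measurable.

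### A.2 Exponential tails

This argument is not needed for Theorem 4.1. We use the inequality of McDiarmid (1989): if a measurable function $T$ of $n$ independent variables changes by at most $c$ when any one of them is replaced, then with probability at least $1-\delta$,
$$
T\le\mathbb ET+c\sqrt{\tfrac n2\log\tfrac1\delta}.
$$

When one observation is replaced, $\Delta'-\Delta$ is $(B/n)$-Lipschitz in $w$ and vanishes at $0$. So $M$ changes by at most $WB/n$ and, by (5), $r$ changes by at most $B/(\lambda n)$. Apply the inequality to $T=M$ with $c=WB/n$, and to $T=M+2\lambda Wr$ with $c=3WB/n$. By section 4, these two variables dominate the two depth errors and have means at most $2WB/\sqrt n$ and $4WB/\sqrt n$. This gives the stated bounds. ∎
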